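# No Decisions or All Decisions: Sharp Thresholds for Fairness in Privacy and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Rastegarpanah, Crovella and Gummadi showed that an optimal classifier may be unable to satisfy fair privacy, need-to-know and fair accuracy together. We ask which decisions it can make when it does satisfy them. If everyone must reveal the same binary features, it can only compute a parity. If everyone must reveal the same *number* of features, the answer on random data jumps from no decisions to all decisions. For $n$ uniformly random records the jump occurs at $\log_3 n+O(\log\log n)$ features. When a fixed accuracy such as 99% is required, it occurs at $\log_2 n+\Theta(\sqrt{\log n/\log\log n})$ features, for every sufficiently noisy labeling rule. Consequently, appending $(1+o(1))\log_2 n$ coin flips to each record of any dataset with non-vanishing class frequencies makes every assignment of decisions consistent with optimality and all three properties.

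## 1 Introduction

A decision system can be judged by the information it uses as well as by the predictions it makes. Rastegarpanah, Crovella and Gummadi [1] formalized this view through three properties. *Fair accuracy* asks that all predictions be equally accurate. *Need-to-know* asks that discarding any part of the information used about a person lower that person's accuracy. *Fair privacy* asks that everyone reveal the same features (Feature Match), or the same number of features (Feature Count).

They exhibited a dataset on which no non-trivial optimal classifier has all three properties. For Feature Match, they also characterized such datasets and found the trade-off in all 18 real datasets they examined.

Suppose now that a lender demonstrates all three properties. Its classifier is optimal, it uses equally many answers from every applicant, none of these answers is dispensable, and every prediction has accuracy 99%. We ask: *"Which decisions could this lender have made?"* We call a list of decisions, one per applicant, *admissible* if it can arise in this way. The trade-off of [1] is the case in which no list is admissible.

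**Matching features.** With binary features and labels, Feature Match leaves almost no freedom. The decision must be the parity of the revealed bits, or its negation.

**Counting features.** Our main results concern Feature Count. In a uniformly random dataset with $n$ records and $d$ binary features, nothing is admissible while $3^d$ is below a constant multiple of $n$. Once $3^d$ exceeds $n$ by a polylogarithmic factor, all $2^n$ lists are admissible. Thus the trade-off disappears at essentially the point where the properties stop constraining the decisions.

At that point the common accuracy is close to $1/2$. We prove a second none-to-all transition for any fixed accuracy above the noise level, and determine the order of its second term.

**Arbitrary data.** The second result applies to fixed datasets once about $\log_2 n$ random bits are attached to each record. The lender can then reject exactly the members of a chosen group, or misclassify every applicant, and still pass every test above.

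## 2 Related Work

**Fair inputs and data minimization.** For Feature Count, [1] gives a four-point counterexample and leaves a general analysis open. Other work studies data minimization in personalization [2], through black-box audits [3], and at inference time [4]. We know of no earlier study of the set of decisions compatible with the three properties.

**Manipulation through selection.** That one person belongs to groups with conflicting frequencies is the classical reference class problem [5]. It is also known that a per-instance feature selector can encode a prediction in its choice of features [6, 7]. Closest to our work, Wäldchen et al. [8] study an adversarial selector that steers a classifier to the wrong label. They also show that selection can conceal discrimination. Similar freedom arises in choosing explanations [9] and models [10].

The possibility of manipulation is therefore not our contribution. We determine how many features it takes for *every* individual to be steerable to *either* label, with matching lower bounds. We do so when the predictor is the fixed optimal classifier and the selected sets must be minimal, equally large and exactly equally accurate.

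**Rules in random data.** The accuracy in [1] is an empirical version of the precision of an anchor [11]. Need-to-know is closely related to positive improvement for association rules [12]. Such rules are known to arise by chance [13], and minimal exact rules in random tables have been counted [14]. These works do not address whether rules of one length and one confidence cover all the records.

## 3 Formulation and Setting

We use the finite-sample setting of [1]. A dataset $\mathcal D$ is a list of records $(x_i,y_i)$, $1\le i\le n$, with repetitions allowed. Labels lie in $\{+,-\}$. Except in Section 6, feature vectors lie in $Q=\{0,1\}^d$.

### 3.1 Cells and Predictive Power

For $x\in Q$ and $S\subseteq[d]$, the *cell* $C(x,S)$ consists of the points that agree with $x$ on $S$. Its *order* is $|S|$. There are $3^d$ cells.

For $R\subseteq Q$, let $A(R)$ and $B(R)$ count the positive and negative records in $R$, and let $M(R)=A(R)+B(R)$. For an occupied cell put

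$$\Phi(C)=\frac{\max\{A(C),B(C)\}}{M(C)}.$$

The *predictive power* of $S$ for $x_i$ is $\Phi_S(x_i)=\Phi(C(x_i,S))$. By [1, Lemma 1 and Corollary 1], an optimal classifier shown the features $S$ of $x_i$ returns a majority label of $C(x_i,S)$, and its prediction accuracy is $\Phi_S(x_i)$.

### 3.2 Random Datasets

For $\eta:Q\to[0,1]$, the dataset $\mathcal D(n,d,\eta)$ has $n$ independent records. Each $x_i$ is uniform on $Q$, and $y_i=+$ with probability $\eta(x_i)$. Throughout,

$$\ell=\log_2 n,\qquad \Delta=\sqrt{\ell/\log_2\ell}.$$

## 4 Desired Properties

Let $S_i\ne\emptyset$ be the set of features used for record $i$. As in [1], these sets may be chosen in any way.

### 4.1 Input and Output Properties

- **Fair accuracy.** There is a $\gamma$ with $\Phi_{S_i}(x_i)=\gamma$ for all $i$.
- **Need-to-know.** $\Phi_{S'}(x_i)<\Phi_{S_i}(x_i)$ for all $i$ and all $S'\subsetneq S_i$.
- **Fair privacy.** The sets $S_i$ are all equal (*Feature Match*), or all have the same size (*Feature Count*).

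### 4.2 Admissible Decisions

Need-to-know implies $\Phi_{S_i}(x_i)>\Phi_\emptyset(x_i)\ge 1/2$, so the optimal prediction $h_i$ is unique. A decision vector $h\in\{+,-\}^n$ is *admissible at accuracy $\gamma$* if it arises from sets $S_i$ that have all three properties, with common accuracy $\gamma$. We use Feature Count unless we say otherwise.

For $\gamma>1/2$, a cell is a *$(y,\gamma)$-certificate* if label $y$ has frequency exactly $\gamma$ in it and every strictly larger cell containing it has $\Phi<\gamma$. It has *margin* $\delta$ if those cells have $\Phi\le\gamma-\delta$.

A dataset is *$(k,\gamma)$-universal*, for $k\geq1$, if every point of $Q$ lies in both a $(+,\gamma)$-certificate and a $(-,\gamma)$-certificate of order $k$. In that case every decision vector is admissible at accuracy $\gamma$. If the desired decision is a function of the feature vector, then $S_i$ can be taken to be one too.

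## 5 The Transition

### 5.1 Presenting the Two Extremes

**Proposition 1.** *Suppose an optimal classifier uses the same non-empty set $S$ of binary features for every record and satisfies need-to-know. Then there is a sign $\sigma$ such that $h_i=\sigma\cdot(-1)^{\sum_{j\in S}x_{ij}}$ for all $i$.*

**Proof.** Let $C=C(x_i,S)$, and obtain $C'$ by flipping one coordinate in $S$. Then $C\cup C'$ is a cell of lower order. If $C'$ were unoccupied, we would have $\Phi(C\cup C')=\Phi(C)$, contrary to need-to-know.

If $C$ and $C'$ had the same majority label, then $\Phi(C\cup C')$ would be a weighted average of $\Phi(C)$ and $\Phi(C')$. It could not be smaller than both. So every neighbor of an occupied cell is occupied and has the opposite majority label. The claim follows because $\{0,1\}^S$ is connected. $\square$

Feature Count can behave very differently. Consider the following dataset.

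| features | 110 | 101 | 011 | 001 | 010 | 100 |
|---|---|---|---|---|---|---|
| label | + | + | + | − | − | − |

Revealing nothing gives accuracy $1/2$. Revealing a single 1 gives prediction $+$ with accuracy $2/3$, and revealing a single 0 gives prediction $-$ with accuracy $2/3$. Every record contains both values, so all 64 decision vectors are admissible.

This example relies on symmetry to equalize the accuracies. We now show that the same outcome is typical.

### 5.2 Formal Specification

**Theorem 1.** *There are absolute constants $c,K>0$ such that the following hold for $\mathcal D(n,d,1/2)$.*

*(a) If $3^d\le cn$, then with probability $1-o(1)$ no decision vector is admissible at any accuracy.*

*(b) If $3^d\ge n\ell^K$ and $n$ is large, there are $k$ and $\gamma$ such that the dataset is $(k,\gamma)$-universal with probability at least $1-n^{-3}$.*

The proof is in Appendix A.2. The base 3 has a simple explanation. A cell of order $k$ holds about $m=n2^{-k}$ records. A usable accuracy must be close to $1/2$ without equaling it, so it has a large denominator. A cell attains it exactly with probability roughly $1/m$. Each point lies in $\binom dk$ cells of order $k$, so it can expect about $\binom dk2^k/n$ successes. At the best $k$ this is about $3^d/n$.

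Part (a) depends on fair accuracy being an exact equality. The next theorem does not, and it allows labels to depend on the features.

**Theorem 2.** *Fix $1/2\le p<\gamma<1$ with $\gamma$ rational. There is a constant $K=K(p,\gamma)$ such that the following hold for $\mathcal D(n,d,\eta)$, uniformly over all $\eta:Q\to[1-p,p]$.*

*(a) If $d\le \ell+(\gamma-p)\Delta$, then with probability $1-o(1)$ some record has $\Phi_S(x_i)<\gamma$ for every $S$. In particular, no decision vector is admissible at accuracy $\gamma$ or higher.*

*(b) If $d\ge\ell+K\Delta$ and $n$ is large, there is a $k$ such that the dataset is $(k,\gamma)$-universal with probability at least $1-n^{-3}$. The certificates can be required to have margin $(\gamma-p)/52$.*

The proof is in Appendix A.3.

For comparison, a vector admissible at accuracy at least $\gamma$ under Feature Match is a signed parity that agrees with at least $\gamma n$ labels. By Hoeffding's inequality, one exists with probability at most $2^{d+1}e^{-2(\gamma-p)^2n}$. That version of the trade-off therefore persists at accuracy $\gamma$ for all $d=o(n)$.

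## 6 The Transition in Arbitrary Data

Real features are not uniform. However, need-to-know compares a set only with its own subsets, so a certificate remains valid whatever other features the dataset contains.

**Corollary 1.** *Let $p,\gamma,K$ be as in Theorem 2, and let $n$ be large. Take any dataset of $n$ records, with arbitrary features, in which each of the two labels has frequency at most $p$. Append $d=\lceil\ell+K\Delta\rceil$ independent fair bits to each record. With probability at least $1-2n^{-2}$, every decision vector is admissible at accuracy $\gamma$, using only the appended bits.*

**Proof.** Let $n_+$ be the number of positive records, and apply Theorem 2(b) with $\eta\equiv n_+/n$. The random dataset has exactly $n_+$ positive records with probability at least $1/(n+1)$, since $n_+$ is a mode of the binomial distribution. Conditioned on this event, it is distributed like the appended bits together with the given labels, up to the order of the records. Universality does not depend on that order. So the failure probability is at most $(n+1)n^{-3}$. $\square$

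The certificates are also easy to find. Dynamic programming over the $3^d$ cells gives their label counts. A second pass gives, for each cell, the largest predictive power of a strictly larger cell. The total time is $n^{\log_2 3+o(1)}$.

## 7 Discussion and Concluding Remarks

On random data, outside a narrow window, the three properties under Feature Count are either unsatisfiable or compatible with every decision vector. These results are asymptotic, and the constants in our proofs are large. They also concern accuracy measured on the dataset itself, as it is defined in [1].

A restriction on feature selection would restore the meaning of $\gamma$. Suppose that $x_j\in C(x_i,S_i)$ implies $S_j=S_i$. This is a deterministic form of the missing-at-random condition [15], and is closely related to the no-leakage conditions of [7]. The selected cells then partition the records, so exactly a fraction $\gamma$ of the decisions are correct. Feature Match has this property, as does any deterministic interview that chooses its questions from earlier answers. Feature Count alone does not.

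Two questions remain. The first is what happens inside the transition windows. The second is how many random features are needed before such an interview can satisfy all three properties.

## A Proofs

Throughout, $n$ is sufficiently large.

### A.1 Tools

**The Poisson model.** We use standard Poissonization [16, Chapter 5]. Let the number of records be Poisson with mean $n$. The counts $A(\{z\})$ and $B(\{z\})$, $z\in Q$, are then independent Poisson variables. The *weight* of $R\subseteq Q$ is its expected number of records, $w(R)=n|R|2^{-d}$.

The total equals $n$ with probability at least $1/(e\sqrt n)$. Hence, for every event $\mathcal E$,

$$\Pr_{\mathcal D(n,d,\eta)}[\mathcal E]\le e\sqrt n\,\Pr_{\rm Poisson}[\mathcal E].\tag{1}$$

We work in the Poisson model unless stated otherwise. A Poisson variable $X$ with mean $\lambda$ satisfies the following, for $v>0$ and integers $j$ and $a\ge1$.

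- **(P1)** $\Pr[|X-\lambda|\ge v]\le2\exp(-v^2/(2\lambda+2v))$.
- **(P2)** If $\lambda\le1$, then $\Pr[X\ge v]\le\lambda^v$.
- **(P3)** $\Pr[X=j]\le\lambda^{-1/2}$, and $\Pr[X\equiv j \pmod a]\le 1/a+2\lambda^{-1/2}$.
- **(P4)** If $j\ge1$, then $\Pr[X=j]\ge e^{-1}j^{-1/2}\exp(-(j-\lambda)^2/\lambda)$.

(P1), (P2) and the first part of (P3) are standard. The second part of (P3) follows from unimodality: apart from the nearest term on each side of the mode, each term of the progression is at most the average of the $a$ consecutive probabilities running from it toward the mode. (P4) follows from $j!\le e\sqrt j(j/e)^j$ and $\ln(j/\lambda)\le(j-\lambda)/\lambda$.

We also use Hoeffding's inequality: the average of $N$ independent $[0,1]$-valued variables exceeds its mean by at least $v$ with probability at most $e^{-2v^2N}$.

**Separating the cells around a point.** All cells through a point overlap, so their counts are dependent. The next lemma confines this dependence to a small core.

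Fix $x\in Q$, and identify each $z\in Q$ with the set of coordinates where it differs from $x$. The cells containing $x$ are then $C_T=\{z:z\subseteq T\}$, for $T\subseteq[d]$, and $C_T$ has order $d-|T|$. Put $r=\lceil\log_2\ell\rceil$. A set $T'\supseteq T$ is *near* $T$ if $|T'\setminus T|\le r$, and *far* otherwise.

**Lemma 1.** *Let $J\subseteq[d]$, and let $u$ be an integer with $16r\le u\le|J|$. Define*

$$O=\{z:|z\cap J|\le u/4\},\qquad N_U=\{z:|(z\cap J)\setminus U|\le r\}.$$

*There is a family $\mathcal U$ of at least $(|J|/(256u))^{u/8}$ subsets of $J$, each of size $u$, such that:*

1. *the regions $N_U\setminus O$, for $U\in\mathcal U$, are pairwise disjoint;*
2. *if $T\cap J=U\in\mathcal U$ and $T'$ is near $T$, then $C_{T'}\subseteq N_U$ and $w(C_{T'}\cap O)\le2^re^{-u/8}w(C_T)$.*

**Proof.** A random $u$-subset of $J$ meets a given one in more than $u/8$ elements with probability at most $2^u(u/|J|)^{u/8}$. Greedy selection therefore gives a family of the stated size whose pairwise intersections have size at most $u/8$. If $z\in N_U\cap N_{U'}$ with $U\neq U'$, then $|z\cap J|\le u/8+2r\le u/4$. This proves the first claim.

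The inclusion in the second claim is immediate. For uniform $z\in C_{T'}$, the size $|z\cap U|$ is binomial with parameters $u$ and $1/2$. So $z\in O$ with probability at most $e^{-u/8}$. Finally, $w(C_{T'})\le2^rw(C_T)$. $\square$

For $T'$ near $T$, we partition $C_{T'}$ into three regions:

$$C_T,\qquad R(T,T')=C_{T'}\setminus(C_T\cup O),\qquad E(T,T')=(C_{T'}\setminus C_T)\cap O.\tag{2}$$

### A.2 Theorem 1

Adding features preserves universality, so in part (b) we may take $d$ to be the least integer with $3^d\ge n\ell^K$. In both parts, then, $d\le0.65\ell$, and every cell has weight at least $n^{1/3}$.

Let $G$ be the event that, in every cell $C$, both label counts are within $3\sqrt{w(C)\ell}$ of $w(C)/2$. By (P1),

$$\Pr[G^c]\le4\cdot3^de^{-4.5\ell}=O(n^{-4}).$$

On $G$, uniformly over all cells,

$$M(C)=(1+o(1))w(C),\qquad 2\Phi(C)-1\le7\sqrt{\ell/w(C)}.\tag{3}$$

In particular, every point of $Q$ is occupied.

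**Part (a).** Fix $k\geq1$ and put $m=n2^{-k}$. Call a rational number $\gamma$ *plausible* if $0<2\gamma-1\le7\sqrt{\ell/m}$. On $G$, an admissible vector that uses $k$ features per record gives a cover of $Q$ by cells of order $k$ with one common plausible accuracy. We show that such a cover is unlikely.

*Step 1: one cell.* Let $C$ have order $k$, and let $W\subseteq Q$ cover at most half of $C$. We claim that for plausible $\gamma$,

$$\Pr[\Phi(C)=\gamma\mid\text{the records in }W]\le\pi:=72\sqrt\ell/m.\tag{4}$$

Write $\gamma/(1-\gamma)=a/b$ in lowest terms. Since $a>b$, we have $2\gamma-1=(a-b)/(a+b)\ge1/(2a)$. Thus $1/a\le14\sqrt{\ell/m}$.

If $+$ has frequency $\gamma$ in $C$, then $a$ divides $A(C)$, and $B(C)=bA(C)/a$. The two label counts in $C\setminus W$ are independent, with means at least $m/4$. By (P3), this event has conditional probability at most

$$\left(14\sqrt{\ell/m}+4/\sqrt m\right)\cdot 2/\sqrt m\le36\sqrt\ell/m.$$

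The same bound holds for $-$, which proves (4).

*Step 2: large $k$.* Stirling's formula gives $\binom dk2^k=O(3^d/\sqrt d)$. Since $3^d/\sqrt d$ increases with $d$, the assumption $3^d\le cn$ makes this $O(cn/\sqrt\ell)$, with an absolute implied constant. Choose $c$ small enough that $\binom dk\pi\le1/8$.

Suppose $k\ge8\log_2\ell$, and let $L=\lceil\ell\rceil$. A *chain* is a sequence $C_0,\dots,C_L$ of cells of order $k$ such that:

- $C_0$ contains the all-zero point;
- for $j\geq1$, $C_j$ contains the lexicographically first point $z_j$ at Hamming distance greater than $k/4$ from every earlier cell.

The point $z_j$ exists because each earlier cell excludes at most a fraction $e^{-k/8}$ of $Q$, and $Le^{-k/8}<1$. Hence every cover contains a chain. There are at most $\binom dk^{L+1}$ chains.

For $i<j$, the point $z_j$ disagrees with more than $k/4$ of the coordinates fixed by $C_i$. If $C_j$ fixes one of these coordinates, the two cells are disjoint. Otherwise $C_i$ covers at most a fraction $2^{-k/4}$ of $C_j$. Together, the earlier cells cover at most a fraction $L2^{-k/4}\le1/2$ of $C_j$.

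Expose the records in the cells of a fixed chain in order. The first cell determines $\gamma$, and if $\gamma$ is plausible then (4) applies to each later cell. So some chain has a common plausible accuracy with probability at most

$$\binom dk^{L+1}\pi^L\le2^d8^{-L}\le n^{-2}.$$

*Step 3: small $k$.* Suppose $k<8\log_2\ell$. A cover contains two distinct cells of order $k$, and each covers at most half of the other. By (4), some such pair has a common plausible accuracy with probability at most $\binom dk^2\pi\le n^{-1+o(1)}$.

Sum over $k$, add $\Pr[G^c]$, and apply (1). An admissible vector exists with probability at most $n^{-1/2+o(1)}$.

**Part (b).**

*Step 1: parameters.* Put $u=1200r$, and fix $J\subseteq[d]$ of size $512u$. Lemma 1 gives $|\mathcal U|\ge2^{150r}\ge\ell^{150}$. Choose the absolute constant $K$ so that $3^{|J|}\le\ell^{K-1}$.

Let $d'=d-|J|$. By the binomial theorem, some $t$ satisfies

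$$\binom{d'}t2^{d'-t}\ge\frac{3^{d'}}{d'+1}\ge n.$$

Put $k=d-u-t\geq1$ and $m=n2^{-k}$. Since $k\ge d'-t$, we have $\binom{d'}t\ge m$. For each $U\in\mathcal U$ we can therefore fix a family $\mathcal T_U$ of $\lfloor m/16\rfloor$ sets $T$ with $T\cap J=U$ and $|T|=u+t$. Each $C_T$ has order $k$ and weight $m$. Set

$$Z=\sqrt{m\ln\ell},\qquad a=\lceil m/2+6Z\rceil,\qquad b=\lfloor m/2-6Z\rfloor,\qquad\gamma=\frac a{a+b}.$$

Then $2\gamma-1=(12+o(1))Z/m$. We fix $x$ and look for a $(+,\gamma)$-certificate containing it. The other label is symmetric.

*Step 2: the core.* Consider all $T'$ near a member of some $\mathcal T_U$, including the members themselves. Let $G_x$ be the event that, for each such $T'$, both label counts in $C_{T'}\cap O$ are within $\sqrt m$ of their common mean. By Lemma 1, these regions have weight at most $m/\ell^2$. So (P1) gives

$$\Pr[G_x^c]\le4\cdot2^de^{-\ell^2/3}.$$

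In Steps 3 and 4, condition on any outcome of the records in $O$ for which $G_x$ holds.

*Step 3: one cell.* For $T\in\mathcal T_U$, let $X_T$ be the event that $A(C_T)=a$ and $B(C_T)=b$. This prescribes two independent counts in $C_T\setminus O$, each with mean $(1/2-o(1))m$. The prescribed values lie in $[1,m]$ and are within $(6+o(1))Z$ of that mean. By (P4),

$$\Pr[X_T]\ge \ell^{-144-o(1)}/m\ge\ell^{-145}/m.$$

Write $D=A-B$. Let $Y_T$ be the event that $|D(R(T,T'))|\le3\cdot2^jZ$ for every $T'\ne T$ near $T$, where $j=|T'\setminus T|$. The two label counts in $R(T,T')$ have a common mean of at most $2^jm/2$. Applying (P1) to each, with $v=\frac32\cdot2^jZ$, gives

$$\Pr[Y_T^c]\le\sum_{j\ge1}4d^j\ell^{-(9/8)2^j}\le\sum_{j\ge1}4\ell^{-j}\le\tfrac12 .$$

The events $X_T$ and $Y_T$ concern disjoint regions, so they are independent.

*Step 4: many cells.* For distinct $T,T_1\in\mathcal T_U$, the region $C_{T_1}\setminus(C_T\cup O)$ has weight at least $m/4$. Exposing it last and using (P3) gives $\Pr[X_{T_1}\mid X_T]\le8/m$. By the Bonferroni inequality,

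$$\Pr\Big[\bigcup_{T\in\mathcal T_U}(X_T\cap Y_T)\Big]\ge\sum_{T\in\mathcal T_U}\Pr[X_T]\Big(\frac12-\frac{|\mathcal T_U|}2\cdot\frac8m\Big)\ge\frac14\sum_{T\in\mathcal T_U}\Pr[X_T]\ge\ell^{-146}.$$

Given the core, this union depends only on the records in $N_U\setminus O$. By Lemma 1, the unions for different $U$ are independent. All of them fail with probability at most $\exp(-\ell^4)$.

*Step 5: need-to-know.* Suppose $G$, $G_x$, $X_T$ and $Y_T$ all hold. Let $T'\ne T$ be near $T$, with $j=|T'\setminus T|$. Applying $G_x$ to both $T$ and $T'$ gives $|D(E(T,T'))|\le4\sqrt m$. By (2),

$$|D(C_{T'})|\le(a-b)+3\cdot2^jZ+4\sqrt m\le(9+o(1))2^jZ.$$

With (3), this yields $2\Phi(C_{T'})-1\le(9+o(1))Z/m<2\gamma-1$.

If $T'$ is far, then $w(C_{T'})\ge\ell m$. Now (3) gives $2\Phi(C_{T'})-1\le7/\sqrt m<2\gamma-1$. Hence $C_T$ is a certificate.

A union bound over the $2^d$ points and both labels, together with the bound on $\Pr[G^c]$, gives total failure probability $O(n^{-4})$. Applying (1) completes the proof. $\square$

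### A.3 Theorem 2

Put $m_0=\ell/\Delta=\Delta\log_2\ell$.

**Part (a).** We find a point shared by so many records that no cell containing it reaches accuracy $\gamma$.

Let $\kappa=\gamma-p$. The conclusion is preserved when features are deleted. After adding features on which $\eta$ does not depend, we may therefore assume $d=\lfloor\ell+\kappa\Delta\rfloor$. Put $s=d-\ell>0$ and $g=\lfloor m_0/(2\kappa)\rfloor$. Then $sg\le\ell/2$ and $g\log_2g=o(\ell)$.

Each point has weight $2^{-s}$, so it holds exactly $g$ records with probability at least

$$e^{-1}2^{-sg}g^{-g}\ge n^{-1/2-o(1)}.$$

There are at least $n$ points. Thus some point holds $g$ records, except with probability at most $\exp(-n^{1/2-o(1)})$. Also, by (P1), every cell of weight at least $\ell^2$ holds at least $\ell^2/2$ records, except with probability at most $2\cdot3^de^{-\ell^2/12}$.

By (1), both statements hold in $\mathcal D(n,d,\eta)$ with probability $1-o(1)$. In that model, condition on feature vectors for which they hold, and choose a point $x$ with $g$ records. The labels remain independent, and each takes either value with probability at most $p$. A cell with $N$ records therefore has $\Phi\ge\gamma$ with probability at most $2e^{-2\kappa^2N}$.

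Consider the cells $C_T$ containing $x$. The number with $|T|\le s+2\log_2\ell$ is at most

$$(d+1)^{s+2\log_2\ell}=2^{(\kappa+o(1))m_0},$$

and each holds at least $g$ records. The others have weight $2^{|T|-s}\geq\ell^2$. So some cell containing $x$ has $\Phi\ge\gamma$ with probability at most

$$2^{(\kappa+o(1))m_0}e^{-(\kappa-o(1))m_0}+2^{d+1}e^{-\kappa^2\ell^2}=o(1).$$

**Part (b).**

*Step 1: parameters.* Put

$$\tau=\frac{\gamma-p}2,\qquad\varepsilon=\min\Big\{\frac{1-\gamma}2,\frac\tau8\Big\},\qquad\beta=\frac{17}{1-p},\qquad K=\max\Big\{\frac{64}\varepsilon,\frac{33(\beta+1)}{\ln2}\Big\}.$$

We may assume $d=\lceil\ell+K\Delta\rceil$. Indeed, ignoring further features replaces $\eta$ by an average, which still lies in $[1-p,p]$. In particular, $2^d\le n^2$.

Choose $k$ so that $m=n2^{-k}\in[m_0,2m_0)$. Apply Lemma 1 with $J=[d]$ and $u=d-k$. Then $K\Delta\le u=(K+o(1))\Delta$, and

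$$\log_2|\mathcal U|\ge\frac u8\log_2\frac d{256u}=(1+o(1))\frac{Km_0}{16}\ge\frac{Km}{33}.$$

Thus $|\mathcal U|\ge e^{(\beta+1)m}$. Since $\gamma$ is rational, we can fix integers $a,b$ with $a/(a+b)=\gamma$ and $m\le a+b\le2m$. As before, we fix $x$ and treat the label $+$.

Call a region $R$ *ordinary* if $M(R)\ge w(R)/2$ and each label has frequency at most $\gamma-\tau=p+\tau$ in it. By (P1) and Hoeffding's inequality, using $\tau\le1/4$,

$$\Pr[R\text{ is not ordinary}]\le2e^{-w(R)/12}+2e^{-\tau^2w(R)}\le4e^{-\tau^2w(R)}.\tag{5}$$

Let $G$ now be the event that every cell of weight at least $\ell m$ is ordinary. Then $\Pr[G^c]\le4\cdot3^de^{-\tau^2\ell m}=O(n^{-4})$.

*Step 2: the core.* Let $G_x$ be the event that $M(C_{T'}\cap O)\le\varepsilon m$ for every $T'$ near a member of $\mathcal U$. These regions have weight at most $2^rme^{-u/8}\le2^{-u/8}$. By (P2) and the inequality $mu\ge K\ell$,

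$$\Pr[G_x^c]\le2^d\,2^{-\varepsilon mu/8}\le n^{-6}.$$

In Step 3, condition on any outcome of the records in $O$ for which $G_x$ holds.

*Step 3: independent trials.* For $U\in\mathcal U$, let $X_U$ be the event that $A(C_U)=a$ and $B(C_U)=b$. This prescribes two counts in $C_U\setminus O$. The prescribed values lie in $[1,2m]$, because $b-\varepsilon m\ge(1-\gamma)m/2$. The means lie in $[(1-p)m/2,\,m]$. By (P4),

$$\Pr[X_U]\ge\frac{e^{-16m/(1-p)}}{2e^2m}\ge2e^{-\beta m}.$$

Let $Y_U$ be the event that $R(U,T')$ is ordinary for every $T'\ne U$ near $U$. With $j=|T'\setminus U|$, this region has weight at least $(2^j-1)m-1\ge jm/2$. By (5),

$$\Pr[Y_U^c]\le\sum_{j\ge1}4d^je^{-\tau^2jm/2}\le\tfrac12.$$

The events $X_U$ and $Y_U$ are independent, so $\Pr[X_U\cap Y_U]\ge e^{-\beta m}$. By Lemma 1, the events $X_U\cap Y_U$ for different $U$ are independent. All of them fail with probability at most $\exp(-e^m)\le n^{-6}$.

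*Step 4: need-to-know.* Suppose $G$, $G_x$, $X_U$ and $Y_U$ all hold. If $T'$ is far from $U$, then $G$ gives $\Phi(C_{T'})\le\gamma-\tau$.

Let $T'\ne U$ be near $U$, and write $R=R(U,T')$. Since $R$ is ordinary, $M(R)\ge m/4$. In the partition (2), each label has frequency at most $\gamma$ in $C_U$ and at most $\gamma-\tau$ in $R$. The third region holds at most $\varepsilon m$ records. Hence

$$\gamma M(C_{T'})-\max\{A(C_{T'}),B(C_{T'})\}\ge\tau M(R)-\varepsilon m\ge\tau M(R)/2.$$

Also $M(C_{T'})\le M(R)+3m\le13M(R)$. Therefore $\Phi(C_{T'})\le\gamma-\tau/26$, and $C_U$ is a certificate with margin $(\gamma-p)/52$.

A union bound over at most $n^2$ points and both labels gives total failure probability $O(n^{-4})$. Applying (1) completes the proof. $\square$
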